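# One Subspace for All Step Sizes: The Sharp Worst-Case Rank in Matrix Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hard thresholding step replaces a matrix $X$ of rank at most $k$ by a best rank-$k$ approximation of $X-\mu G$, where $G$ is a gradient and $\mu$ is a step size. For sparse vectors, $2k$ coordinates chosen in advance contain the result for every $\mu$. Kyrillidis and Cevher motivate the step size rule of Matrix ALPS by the matrix version of this fact. We show that the matrix version is false and determine what replaces it. Suppose that a space spanned by rank-one matrices must contain, for every $\mu$, a rank-$k$ approximation whose squared Frobenius error is within a factor $1+\epsilon$ of the best. In the worst case over dimensions, $X$ and $G$, the smallest possible maximal rank of such a space is

$$(1+o(1))\,\frac{k}{2\pi^2}\log^2\frac1\epsilon\qquad(\epsilon\to0),$$

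uniformly in $k$. The lower bound already holds for noiseless problems with arbitrarily small restricted isometry constants and step sizes arbitrarily close to one. The upper bound is attained by an explicit rational Krylov space. These results concern the accuracy of one step, not the convergence of the iteration.

**Keywords:** affine rank minimization · hard thresholding · $\epsilon$-approximate projections · rational approximation

## 1 Introduction

Hard thresholding methods minimize $f(X)=\|y-\mathcal AX\|_2^2$ over matrices of rank at most $k$. They move along $-G$, where $G=\frac12\nabla f(X)$, and then apply a best rank-$k$ approximation $\mathcal P_k$. To select the step size adaptively, one would like to know beforehand where the result can lie. This leads to the following question.

**The Active Subspace Problem:** *Given $X,G\in\mathbb R^{m\times n}$ with $\operatorname{rank}X\le k$, find a linear space of matrices, all of small rank, that contains a best or nearly best rank-$k$ approximation of $X-\mu G$ for every $\mu$.*

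**Sparse vectors:** The support of the current estimate, together with the $k$ largest gradient entries outside it, is an exact solution. It underlies the step size rule of [2].

**Low-rank matrices:** In Section 4.1 of [1], Kyrillidis and Cevher join the singular directions of $X$ with the $k$ leading directions of the gradient orthogonal to them. For the resulting set $\mathcal S$, they assert that

$$\mathcal P_k(X-\mu G)=\mathcal P_k(X-\mu\,\mathcal P_{\mathcal S}G)\quad\text{for every step size }\mu. \tag{1}$$

However, singular vectors rotate as $\mu$ varies, and we show that no space of rank bounded in terms of $k$ can always satisfy (1). We therefore relax equality to the $\epsilon$-approximate projection of Section 8 of [1], and ask how much rank a given accuracy costs.

### 1.1 Two lines of earlier work

**Subspaces for low-rank approximation:** Other step size rules use the current singular subspaces [3] or the tangent space [4]. Their convergence proofs do not need (1). Truncation to rank $O(k/\epsilon)$ approximately preserves all rank-$k$ projection costs [5, 6]. Applied to the part of $G$ orthogonal to the row space of $X$, this solves our problem with rank $O(k/\epsilon)$. For a single matrix, Krylov methods need $\widetilde O(k/\epsilon^{1/3})$ matrix-vector products [7]. The construction closest to ours is that of Kalantzis et al. [8], who enrich a subspace with a resolvent to update a truncated SVD. Woodruff and Zhou [9] study a different quantity, the total movement of a good subspace along a stream of rows.

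**Rational approximation:** Logarithmically spaced shifts approximate families of resolvents exponentially well [10, 11]. Root-exponential rates near a singularity go back to Newman [12], with sharp exponents and asymptotics in the work of Ganelius [13] and Stahl [14]. We borrow the tapered node distribution of this theory; see [15]. These tools suggest an upper bound of order $\log^2(1/\epsilon)$. Our additions are a reduction that is uniform in $k$ and needs no spectral gap, a matching lower bound, and the leading constant. We know of no earlier lower bound for this problem.

### 1.2 Contributions

Put $L=\log(1/\epsilon)$, with $0<\epsilon\le1/10$.

**A lower bound for every selection rule:** On explicit instances, every space spanned by rank-one matrices that is $\epsilon$-accurate for all step sizes has rank at least $kL^2/(2\pi^2)-O(kL\log L)$. The space may depend on the instance in any way.

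**A matching construction:** Rank $kL^2/(2\pi^2)+O(kL\log L)$ suffices for all $X$ of rank at most $k$ and all $G$, in every dimension.

**The cost of the original rule:** Enlarging the rule of [1] from $k$ to $q$ gradient directions can leave a relative excess error of $\frac1{16}\sqrt{k/q}$. That rule therefore needs $\Omega(k/\epsilon^2)$ directions in the worst case.

Section 2 fixes notation, and Section 3 examines the rule of [1]. Section 4 gives two scalar estimates, from which Section 5 derives the main results. Section 6 treats the cost of the construction, and Section 7 discusses scope. The longer proofs are in the Appendix.

## 2 Definitions and Standard Facts

Matrices are real and logarithms are natural. The letter $C$ denotes an absolute constant that may change between occurrences. We write $P_{\mathcal U}$ for the orthogonal projection onto a subspace $\mathcal U$. Singular values $\sigma_i$ are in decreasing order and padded with zeros, and

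$$\tau_k(M)=\|M-\mathcal P_k(M)\|_F^2=\sum_{i>k}\sigma_i(M)^2 .$$

### 2.1 Sufficient subspaces

As in [1], a matrix $Y$ of rank at most $k$ is an *$\epsilon$-approximate projection* of $M$ if $\|M-Y\|_F^2\le(1+\epsilon)\tau_k(M)$. The *rank* of a linear space of matrices is the largest rank of its elements.

**Definition 1.** A set $\mathcal S$ of rank-one matrices is *$\epsilon$-sufficient* for $(X,G)$ on $J\subseteq\mathbb R$ if $\operatorname{span}\mathcal S$ contains an $\epsilon$-approximate projection of $X-\mu G$ for every $\mu\in J$.

Let $r(k,\epsilon)$ be the least $r$ such that, in all dimensions, every pair $(X,G)$ with $\operatorname{rank}X\le k$ has a set that is $\epsilon$-sufficient on $\mathbb R$ and satisfies $\operatorname{rank}(\operatorname{span}\mathcal S)\le r$.

Tangent spaces, and spaces with a prescribed column or row space, are spanned by rank-one matrices. The definition thus covers all the subspaces used in [1].

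### 2.2 Two known lemmas

**Lemma 1** (Lovász [16]). *Let $\mathcal S$ consist of rank-one matrices, with $\operatorname{rank}(\operatorname{span}\mathcal S)=r$. There are subspaces $\mathcal U,\mathcal V$ with $\dim\mathcal U+\dim\mathcal V\le r$ such that $P_{\mathcal U^\perp}YP_{\mathcal V^\perp}=0$ for all $Y\in\operatorname{span}\mathcal S$.*

*Proof.* Take a finite spanning subset $\{u_\alpha v_\alpha^T\}$. If both the $u_\alpha$ and the $v_\alpha$ are independent over an index set $I$, then $\sum_{\alpha\in I}u_\alpha v_\alpha^T$ has rank $|I|$, so $|I|\le r$. The matroid intersection theorem [17] splits the indices into two classes such that the span $\mathcal U$ of the $u_\alpha$ in the first and the span $\mathcal V$ of the $v_\alpha$ in the second have total dimension at most $r$. ∎

**Lemma 2** (Cauchy inverse [18]). *Let the numbers $\lambda_i,d_j$ all be distinct, and let $\Gamma_{ji}=1/(\lambda_i-d_j)$ be a square matrix. Then $\Gamma$ is invertible and*

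$$|(\Gamma^{-1})_{ij}|=\frac1{|\lambda_i-d_j|}\cdot\frac{\prod_l|\lambda_i-d_l|}{\prod_{l\ne i}|\lambda_i-\lambda_l|}\cdot\frac{\prod_l|d_j-\lambda_l|}{\prod_{l\ne j}|d_j-d_l|}.$$

## 3 The Subspace of Matrix ALPS

Let $\mathcal U_0,\mathcal V_0$ be the column and row spaces of $X$. Enlarge them to $\mathcal U,\mathcal V$ by adding the $q$ leading left and right singular vectors of $P_{\mathcal U_0^\perp}GP_{\mathcal V_0^\perp}$. The projection formula of [1] then gives

$$\mathcal P_{\mathcal S}G=G-P_{\mathcal U^\perp}GP_{\mathcal V^\perp}.$$

Matrix ALPS I takes $q=k$ and $\mu=\|\mathcal P_{\mathcal S}G\|_F^2/\|\mathcal A\mathcal P_{\mathcal S}G\|_2^2$.

**Proposition 1.** *For every $q\ge k$ there are a matrix $X$ of rank $k$ and data $y$, with $\mathcal A$ the vectorization map, such that this rule gives $\mu=1$ and*

$$\|X-G-\mathcal P_k(X-\mathcal P_{\mathcal S}G)\|_F^2\ge\Big(1+\frac1{16}\sqrt{k/q}\Big)\,\tau_k(X-G)>0 .$$

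In particular, (1) can fail at the step size that the algorithm itself selects. Adding more leading directions of the gradient repairs it only slowly.

## 4 Ingredients from Rational Approximation

One family of nodes drives both the upper and the lower bound. For an integer $N\ge3$ and $1\le i,j\le N$, put

$$\xi_j=e^{2\pi(\sqrt j-\sqrt N)},\qquad b(x)=\prod_{j=1}^N\frac{x-\xi_j}{x+\xi_j},\qquad b_i=\prod_{j\ne i}\frac{|\xi_i-\xi_j|}{\xi_i+\xi_j}.$$

**Lemma 3** (Tapered nodes). *For $0\le x\le1/N$ and $1\le i\le N$,*

$$x\,b(x)^4\le CN^4e^{-2\pi\sqrt N},\qquad \xi_i\,b_i^4\ge C^{-1}N^{-4}e^{-2\pi\sqrt N}.$$

Estimates of the first kind are classical [13]. We include a short proof of both. The first yields one small space of functions that approximates all the resolvents we need.

**Lemma 4** (Simultaneous resolvent approximation). *Let $0<\epsilon\le1/10$ and $\eta=\epsilon/2$. There is a linear space $\mathcal F$ of rational functions, containing the constants and having no poles in $[0,1]$, with*

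$$\dim\mathcal F\le\frac{L^2}{4\pi^2}+CL\log L$$

*and the following property. For all but finitely many $s\ge\eta$, some $\varphi\in\mathcal F$ satisfies*

$$2\varphi(x)-(s+x)\varphi(x)^2\ge\frac1{s+\eta+x}\qquad(0\le x\le1). \tag{2}$$

The left side of (2) is maximized by $\varphi(x)=1/(s+x)$. Thus restricting $\varphi$ to $\mathcal F$ costs no more than moving the shift from $s$ to $s+\eta$.

## 5 Rank Guarantees

### 5.1 A rational active subspace

Let $U_0\in\mathbb R^{m\times\ell}$ and $V_0\in\mathbb R^{n\times\ell}$ have orthonormal columns. For the active subspace problem, they span the column and row spaces of $X$.

> **Algorithm 1: Rational active subspace**
>
> **Input:** $G,U_0,V_0,k,\epsilon$. If $m\le2k$, return $\mathbb R^m$.
>
> 1. Put $K_0=G(I-V_0V_0^T)G^T$.
> 2. Let $\mathcal E$ be spanned by $2k$ leading orthonormal eigenvectors of $K_0$, and let $\gamma$ be the next eigenvalue.
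> 3. Let $\mathcal Z$ be the column space of $P_{\mathcal E^\perp}[U_0,\ GV_0]$. If $\gamma=0$, return $\mathcal E+\mathcal Z$.
> 4. Let $T$ be the restriction of $I-K_0/\gamma$ to $\mathcal E^\perp$.
> 5. Return $\mathcal U=\mathcal E+\operatorname{span}\{\varphi(T)z:\varphi\in\mathcal F,\ z\in\mathcal Z\}$.

**Theorem 1** (Construction). *For $0<\epsilon\le1/10$, Algorithm 1 returns a subspace that contains the columns of $U_0$ and satisfies*

$$\dim\mathcal U\le2k+\ell\Big(\frac{L^2}{2\pi^2}+CL\log L\Big).$$

*For every matrix $M=U_0\Theta V_0^T-\mu G$, with $\Theta\in\mathbb R^{\ell\times\ell}$ and $\mu\in\mathbb R$,*

$$\sigma_i(P_{\mathcal U}M)^2\ge\sigma_i(M)^2-\epsilon\,\sigma_{2k+1}(M)^2\qquad(1\le i\le k). \tag{3}$$

*Consequently, $\mathcal P_k(P_{\mathcal U}M)$ is an $\epsilon$-approximate projection of $M$.*

No spectral gap or isometry assumption is needed. Since $\Theta$ is arbitrary, taking $\ell\le2k$ also covers every momentum combination of two rank-$k$ estimates, provided that $G$ is held fixed.

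### 5.2 No smaller subspace works

**Theorem 2** (Lower bound). *Let $k\ge1$, $N\ge3$ and $0<\delta<1$, and put $m=n=2Nk$. There are rank-$k$ matrices $X,X^*$ and a linear map $\mathcal A$ with*

$$(1-\delta)\|Y\|_F^2\le\|\mathcal AY\|_2^2\le(1+\delta)\|Y\|_F^2\quad\text{for all }Y$$

*such that the following holds for $y=\mathcal AX^*$ and $G=\frac12\nabla f(X)$. For every $\epsilon\ge0$, every set $\mathcal S$ that is $\epsilon$-sufficient for $(X,G)$ on $[\frac1{1+\delta},\frac1{1-\delta}]$ satisfies*

$$\operatorname{rank}(\operatorname{span}\mathcal S)\ge k\big(2N-CN^{10}e^{2\pi\sqrt N}\epsilon\big). \tag{4}$$

The interval is the range to which the isometry assumption confines the adaptive step size of [1]. At $\epsilon=0$, the theorem forces full rank.

**Remark 1** (Compressive operators). The example can be made compressive. Place it in a corner of a much larger matrix $Y$. Measure the corner by $\mathcal A$, and measure the remaining entries by a map with restricted isometry constant at most $\delta$ at rank $2s$. Such a map needs only $O_\delta(s(m+n))$ measurements [19].

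Zeroing the corner at most doubles the rank, so the combined map has constant at most $\delta$ at rank $s$. The new gradient is $G$ padded with zeros. Restricting a sufficient set to the corner preserves sufficiency and does not increase its rank, so (4) still holds.

### 5.3 The sharp law

**Theorem 3.** *For all $k\ge1$ and $0<\epsilon\le1/10$,*

$$\Big|\,r(k,\epsilon)-\frac{kL^2}{2\pi^2}\Big|\le CkL\log L .$$

*Proof.* For the upper bound, apply Theorem 1 with $\ell=\operatorname{rank}X$. Let $\mathcal S$ consist of the products $uv^T$, with $u$ and $v$ running through orthonormal bases of $\mathcal U$ and $\mathbb R^n$.

For the lower bound, we may assume that $L$ exceeds an absolute constant. Choose the largest $N$ for which $CN^{10}e^{2\pi\sqrt N}\epsilon\le1$ in (4). Then $2\pi\sqrt N=L-O(\log L)$, and $r(k,\epsilon)\ge(2N-1)k$. ∎

The same law governs the direct relaxation of (1), in which the gradient is compressed once, before the step size is chosen.

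**Corollary 1.** *Suppose a matrix $\widetilde G$ is to make $\mathcal P_k(X-\mu\widetilde G)$ an $\epsilon$-approximate projection of $X-\mu G$ for every $\mu$. For $0<\epsilon\le1/10$, the least possible rank of $\widetilde G$, in the worst case over dimensions, $G$ and $X$ of rank at most $k$, is $kL^2/(2\pi^2)+O(kL\log L)$.*

*Proof.* Theorem 1 allows $\widetilde G=P_{\mathcal U}G$. Conversely, all the matrices $\mathcal P_k(X-\mu\widetilde G)$ have their columns in the column space of $[X,\widetilde G]$. This gives a sufficient set whose span has rank at most $k+\operatorname{rank}\widetilde G$, and Theorem 3 applies. ∎

## 6 Complexity of the Construction

In exact arithmetic, Algorithm 1 needs $2k+1$ eigenpairs of $K_0$. By partial fractions, it then needs $O(L^2)$ shifted linear solves and $O(L)$ multiplications by $K_0$, each with at most $2\ell$ right-hand sides.

Let $U$ be an orthonormal basis of the output. The matrix $U^T(X-\mu G)(X-\mu G)^TU$ is quadratic in $\mu$, and its three coefficients can be stored. Each trial step size then requires an eigenproblem of order $\dim\mathcal U$, independently of $m$ and $n$. We do not claim that the preprocessing is cheaper than a few truncated SVDs.

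## 7 Discussion

For vectors, $2k$ coordinates reproduce every thresholded gradient step exactly. For matrices, Theorem 3 shows that the best worst-case excess error at rank $r$ is

$$\exp\Big(-(\pi\sqrt2+o(1))\sqrt{r/k}\Big)\qquad(r/k\to\infty).$$

This does not show that Matrix ALPS fails to converge, since an iteration can make progress without reproducing the full projected step.

The lower bound also relies on small singular value gaps. In our example, $X^*$ is small compared with the current error. For matrices with $\sigma_k(M)>2\sigma_{2k+1}(M)$, the proof of Theorem 1 needs only the polynomials in $\mathcal F$, and rank $O(kL)$ suffices when $\ell\le k$.

We have not determined the second-order term in Theorem 3, or the optimal error at small ranks such as $r=2k$.

## A Appendix

### A.1 Proof of Proposition 1

Put $\rho=\frac12\sqrt{k/q}$ and $c=1+\rho/4$. Define

$$M=\begin{pmatrix}0&I_k\\ I_k&\rho I_k\end{pmatrix}\oplus cI_k\oplus2\rho I_{q-k},\qquad X=I_k\oplus0,$$

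and let $y=\mathcal AM$. Then $G=X-M$, and $\mu=1$ because $\mathcal A$ is an isometry.

The part of $G$ orthogonal to the row and column spaces of $X$ is $-(\rho I_k\oplus cI_k\oplus2\rho I_{q-k})$. The rule therefore adds the last $q$ coordinates. Hence $X-\mathcal P_{\mathcal S}G$ is $M$ with the block $\rho I_k$ replaced by zero. Its best rank-$k$ approximation is the block $cI_k$, since all other singular values are at most one.

The $k$ leading singular values of $M$ equal $\lambda=\rho/2+\sqrt{1+\rho^2/4}\ge1+\rho/2$. The excess error is therefore $k(\lambda^2-c^2)\ge k\rho/2$, while

$$\tau_k(M)=k\lambda^{-2}+kc^2+4\rho^2(q-k)\le4k .$$

The ratio is at least $\rho/8$. ∎

### A.2 Proof of Lemma 3

Let $u_j=2\pi\sqrt j$ and $\kappa(v)=\log\coth(|v|/2)$. For $x>0$ and $u=u_N+\log x$,

$$\frac{|x-\xi_j|}{x+\xi_j}=e^{-\kappa(u-u_j)} .$$

On $(0,\infty)$, the function $\kappa$ is decreasing, is its own inverse, and equals $\log(1+2/(e^v-1))$. The expansion $\kappa(v)=2\sum_{j\text{ odd}}e^{-j|v|}/j$ gives

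$$\int_{\mathbb R}\kappa=\frac{\pi^2}2,\qquad\int_{\mathbb R}|v|\kappa(v)\,dv<\infty .$$

Put $h=\log N$ and $\kappa_h=\min\{\kappa,h\}$. Let $\varrho(v)=v/(2\pi^2)$ on $[0,u_N]$, and $\varrho=0$ elsewhere. The number of nodes $u_j$ in any interval differs from the integral of $\varrho$ over that interval by at most one. Integrating over the level sets of $\kappa_h$, which are intervals, gives

$$\Big|\sum_j\kappa_h(u-u_j)-\int\kappa_h(v)\varrho(u+v)\,dv\Big|\le h . \tag{5}$$

*First inequality.* Since $x=e^{u-u_N}$ and $|b|\le1$, the case $u\le0$ is immediate, as is $x=0$. Otherwise $0<u\le u_N-h$. For $|v|\le h$ we then have $\varrho(u+v)\ge(u+v)/(2\pi^2)$. Because $\kappa$ is its own inverse,

$$\int_{-h}^h\kappa_h\ge\frac{\pi^2}2-4\int_h^\infty\kappa\ge\frac{\pi^2}2-\frac CN .$$

As $\kappa_h$ is even and $u\le2\pi\sqrt N$, (5) yields $\sum_j\kappa(u-u_j)\ge u/4-h-C$. Thus $b(x)^4\le CN^4e^{-u}$, as required.

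*Second inequality.* Distinct nodes $u_i,u_j$ are at distance at least $\pi/\sqrt N$. Hence $\kappa(u_i-u_j)\le\log(1+2\sqrt N/\pi)\le h$. By (5),

$$\sum_{j\ne i}\kappa(u_i-u_j)\le h+\int\kappa(v)\frac{u_i+|v|}{2\pi^2}\,dv\le h+\frac{u_i}4+C .$$

Thus $b_i^4\ge C^{-1}N^{-4}e^{-u_i}$. ∎

### A.3 Proof of Lemma 4

Write $R(x)=1-(s+x)\varphi(x)$. The left side of (2) equals $(1-R(x)^2)/(s+x)$, so (2) is equivalent to

$$(s+\eta+x)R(x)^2\le\eta\qquad(0\le x\le1). \tag{6}$$

Put $B(x)=b(x/(2N))$. By Lemma 3,

$$xB(x)^4\le\beta:=CN^5e^{-2\pi\sqrt N}\qquad(0\le x\le2).$$

Choose the least $N\ge3$ with $21\beta\le\eta$. Then $N\le L^2/(4\pi^2)+CL\log L$. Let $\mathcal D$ be the set of integer powers of two in $[2\eta,8]$, and let $d=\lceil\log_4(4/\eta)\rceil$. Define

$$Q(x)=\prod_{j=1}^N(x+2N\xi_j)\prod_{t\in\mathcal D}(x+t)^2,\qquad\mathcal F=\{P/Q:\deg P<\deg Q+d\},$$

where $P$ ranges over polynomials. Then $\dim\mathcal F=N+2|\mathcal D|+d=N+O(L)$.

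*Case $s>2$.* Take $R(x)=(-x/s)^d$. Then $\varphi=(1-R)/(s+x)$ is a polynomial of degree $d-1$, so it lies in $\mathcal F$. The left side of (6) is at most $2s^{1-2d}\le4^{1-d}\le\eta$.

*Case $\eta\le s\le2$.* Exclude the finitely many $s$ with $Q(-s)=0$. Choose $t\in\mathcal D\cap[2s,4s]$ and put

$$R(x)=-B(x)B(s)\,\frac{x(t-s)^2}{s(x+t)^2}.$$

Since $B(-s)B(s)=1$, we have $R(-s)=1$. Also, $QR$ is a polynomial of degree at most $\deg Q$. Therefore $\varphi=(1-R)/(s+x)$ lies in $\mathcal F$.

For $0<x\le1$, the last fraction in $R$ is at most $9sx/(s+x)^2$, and $B(x)^2B(s)^2\le\beta/\sqrt{sx}$. Since $s+\eta+x\le2(s+x)$,

$$(s+\eta+x)R(x)^2\le162\,\beta\,\frac{(sx)^{3/2}}{(s+x)^3}\le21\beta\le\eta .$$

Finally, $R(0)=0$. ∎

### A.4 Proof of Theorem 1

The case $m\le2k$ is trivial. Otherwise $\dim\mathcal Z\le2\ell$, and the dimension bound follows from Lemma 4. Since $\mathcal F$ contains the constants, $\mathcal U$ contains the columns of $U_0$ and $GV_0$. If $\mu=0$ or $\gamma=0$, then $P_{\mathcal U}M=M$ and there is nothing to prove.

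Assume that both are nonzero. Rescale $G$ and $\mu$ so that $\gamma=1$; this changes neither $M$ nor $\mathcal U$. The spectrum of $T$ lies in $[0,1]$. With $Z=MV_0/\mu$,

$$K:=\mu^{-2}MM^T=K_0+ZZ^T ,$$

and the columns of $P_{\mathcal E^\perp}Z$ lie in $\mathcal Z$. Let $\lambda_i$ and $\theta_i$ be the eigenvalues of $K$ and $P_{\mathcal U}KP_{\mathcal U}$, in decreasing order. We claim that

$$\theta_i\ge\lambda_i-2\eta\qquad(i\le k). \tag{7}$$

The argument is a variational form of the usual Schur complement count of eigenvalues.

For $v\in\mathcal E$ we have $v^TKv\ge\|v\|^2$, so $\theta_i\ge1$. This proves (7) when $\lambda_i\le1+2\eta$.

Otherwise choose $s\in(\eta,\lambda_i-1-\eta)$ for which Lemma 4 supplies a function $\varphi$, and put $\lambda=1+s+\eta$. Let $w\ne0$ lie in the span of $i$ leading orthonormal eigenvectors of $K$. Decompose $w=w_0+w_1$ along $\mathcal E\oplus\mathcal E^\perp$, and define

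$$a=Z^Tw,\qquad z=P_{\mathcal E^\perp}Za,\qquad\widetilde w=w_0+\varphi(T)z\in\mathcal U .$$

The map $w\mapsto\widetilde w$ is linear. Put

$$c=w_0^T(K_0-\lambda I)w_0+2a^TZ^Tw_0-\|a\|^2 .$$

For every vector $v$ we have $\|Z^Tv\|^2\ge2a^TZ^Tv-\|a\|^2$, with equality at $v=w$. The equality case and $\lambda<\lambda_i$ give

$$\begin{aligned}0<w^T(K-\lambda I)w&=c+2z^Tw_1-w_1^T((s+\eta)I+T)w_1\\&\le c+z^T((s+\eta)I+T)^{-1}z .\end{aligned}$$

The inequality at $v=\widetilde w$, followed by (2), gives

$$\begin{aligned}\widetilde w^T(K-(1+s)I)\widetilde w&\ge c+z^T\big(2\varphi(T)-(sI+T)\varphi(T)^2\big)z\\&\ge c+z^T((s+\eta)I+T)^{-1}z>0 .\end{aligned}$$

Hence $w\mapsto\widetilde w$ is injective. Its image is an $i$-dimensional subspace of $\mathcal U$ on which the Rayleigh quotient of $K$ exceeds $1+s$. The min-max principle gives $\theta_i\ge1+s$. Letting $s$ increase to $\lambda_i-1-\eta$ proves (7).

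Since $K\succeq K_0$, we have $\mu^2\le\sigma_{2k+1}(M)^2$. Multiplying (7) by $\mu^2$ proves (3). Finally,

$$\begin{aligned}\|M-\mathcal P_k(P_{\mathcal U}M)\|_F^2&=\|M\|_F^2-\sum_{i\le k}\sigma_i(P_{\mathcal U}M)^2\\&\le\tau_k(M)+\epsilon k\,\sigma_{2k+1}(M)^2\le(1+\epsilon)\tau_k(M).\end{aligned}$$

∎

### A.5 Proof of Theorem 2

We construct $2N$ matrices on a line whose leading singular spaces remain independent under small perturbations. We then count dimensions and realize the line as a gradient step.

**The line of matrices.** Let the indices $i,j$ run over $\{\pm1,\dots,\pm N\}$. Put

$$x_j=\frac{\xi_{|j|}}{2N},\quad d_j=\operatorname{sgn}(j)(1-x_j),\quad\lambda_j=\operatorname{sgn}(j)(1+x_j),\quad w_j=\sqrt{x_j},$$

and let $D=\operatorname{diag}(d_j)$. Then $\sum_{j>0}x_j\le\frac12$ and $|\lambda_i-d_j|\ge x_i+x_j$. Lemma 3 gives

$$x_j\,b_{|j|}^4\ge\omega:=C^{-1}N^{-5}e^{-2\pi\sqrt N}. \tag{8}$$

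Define

$$v_i=(\lambda_iI-D)^{-1}w,\qquad t_i=\frac1{w^Tv_i},\qquad u_i=\frac{v_i}{\|v_i\|}.$$

All terms of $w^Tv_i$ have the sign of $i$, so $t_i$ is well defined. Direct substitution shows that $u_i$ is an eigenvector of $D+t_iww^T$ with eigenvalue $\lambda_i$. By interlacing, all other eigenvalues lie in $[-1,1]$.

Set

$$M_i=(D+t_iww^T)\otimes I_k,\qquad\Pi_i=u_iu_i^T\otimes I_k .$$

The symmetric matrix $M_i$ has $k$ singular values equal to $1+x_i$, with singular projection $\Pi_i$. Its other singular values are at most one. In particular, $\tau_k(M_i)\le2Nk$.

**Lemma 5** (Robust independence). *Let $W$ be the $2N\times2N$ matrix with columns $\sqrt{x_i}\,u_i$. Then $W$ is invertible, and its inverse has spectral norm $\Lambda$ with $\Lambda^2\le480N^3/\omega$.*

*Proof.* Apply Lemma 2 to $\Gamma_{ji}=1/(\lambda_i-d_j)$. Separating indices of equal and opposite sign gives

$$\frac{\prod_l|\lambda_i-d_l|}{\prod_{l\ne i}|\lambda_i-\lambda_l|}=\frac{2x_i}{b_{|i|}}\prod_{l=1}^N\frac{2+x_i-x_l}{2+x_i+x_l}\le\frac{2x_i}{b_{|i|}},$$

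$$\frac{\prod_l|d_j-\lambda_l|}{\prod_{l\ne j}|d_j-d_l|}=\frac{2x_j}{b_{|j|}}\prod_{l=1}^N\frac{2-x_j+x_l}{2-x_j-x_l}\le\frac{2e\,x_j}{b_{|j|}} .$$

In the second line, each factor is at most $1+2x_l$. Moreover,

$$\|v_i\|^2\le\sum_j\frac{x_j}{(x_i+x_j)^2}\le\frac N{x_i}.$$

Since $W_{ji}=\sqrt{x_j}\,\Gamma_{ji}\sqrt{x_i}/\|v_i\|$, these bounds and (8) yield

$$|(W^{-1})_{ij}|\le\frac{4e\sqrt{Nx_j}}{b_{|i|}b_{|j|}(x_i+x_j)}\le4e\sqrt{\frac N\omega}\;\frac{x_i^{1/4}x_j^{3/4}}{x_i+x_j}\le4e\sqrt{\frac N\omega}.$$

Summing the squares of the $4N^2$ entries proves the lemma. ∎

The columns of $W$ have squared norms $x_i$. Hence $1/x_i\le\Lambda^2$ for every $i$, and in particular $\Lambda\ge1$.

**Lemma 6** (Dimension count). *Let $\mathcal U,\mathcal V$ be subspaces. For each $i$, let $Y_i$ have rank at most $k$ and satisfy $P_{\mathcal U^\perp}Y_iP_{\mathcal V^\perp}=0$. Put $\Delta_i=\|M_i-Y_i\|_F^2-\tau_k(M_i)$ and $\Delta=\sum_i\Delta_i$. Then*

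$$\dim\mathcal U+\dim\mathcal V\ge2Nk-5\Lambda^2\Delta .$$

*Proof.* Let $k_i=\operatorname{rank}Y_i$, and let $P_i$ project onto the column space of $Y_i$. Put $\alpha_i=\operatorname{tr}(P_i(I-\Pi_i))$. We have

$$\|M_i-Y_i\|_F^2\ge\|M_i\|_F^2-\operatorname{tr}(P_iM_i^2),\qquad M_i^2\preceq\lambda_i^2\Pi_i+(I-\Pi_i).$$

Therefore

$$\Delta_i\ge\lambda_i^2(k-k_i)+(\lambda_i^2-1)\alpha_i\ge(k-k_i)+2x_i\alpha_i . \tag{9}$$

Let $a_i$ be the dimension of the intersection of $\mathcal U$ with the column space of $Y_i$. Define $a_i'$ in the same way from $\mathcal V$ and the row space. Take a factorization $Y_i=AB^T$ with $k_i$ independent columns in each factor. Then $(P_{\mathcal U^\perp}A)(P_{\mathcal V^\perp}B)^T=0$, and the two factors have ranks $k_i-a_i$ and $k_i-a_i'$. Sylvester's rank inequality and (9) give

$$a_i+a_i'\ge k_i\ge k-\Delta_i . \tag{10}$$

Let $O_i$ have as its columns an orthonormal basis of the first intersection. By (9),

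$$\|(I-\Pi_i)O_i\|_F^2\le\alpha_i\le\frac{\Delta_i}{2x_i}. \tag{11}$$

Put $\Theta_i=(u_i\otimes I_k)^TO_i$, and form the block matrices

$$H=\big[\sqrt{x_i}\,O_i\big]_i,\qquad J=\operatorname{diag}(\Theta_i)^T\,(W^{-1}\otimes I_k).$$

The columns of $H$ lie in $\mathcal U$, and $J$ has spectral norm at most $\Lambda$. Since $[\sqrt{x_i}\,\Pi_iO_i]_i=(W\otimes I_k)\operatorname{diag}(\Theta_i)$,

$$JH-I=-\operatorname{diag}\big(O_i^T(I-\Pi_i)O_i\big)+J\big[\sqrt{x_i}\,(I-\Pi_i)O_i\big]_i .$$

Each block $O_i^T(I-\Pi_i)O_i$ has eigenvalues in $[0,1]$, so its squared Frobenius norm is at most its trace. By (11) and $1/x_i\le\Lambda^2$, each of the two terms on the right has squared Frobenius norm at most $\Lambda^2\Delta/2$. Thus $\|JH-I\|_F^2\le2\Lambda^2\Delta$.

The nullity of a square matrix is at most its squared Frobenius distance from the identity. Since $JH$ has order $\sum_ia_i$,

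$$\dim\mathcal U\ge\operatorname{rank}(JH)\ge\sum_ia_i-2\Lambda^2\Delta .$$

The $M_i$ are symmetric, so the same argument applied to $Y_i^T$ gives $\dim\mathcal V\ge\sum_ia_i'-2\Lambda^2\Delta$. Add the two bounds, and use (10) and $\Lambda\ge1$. ∎

**Realization as a gradient step.** Let $X=ww^T\otimes I_k$ and $\overline D=D\otimes I_k$. Fix any rank-$k$ matrix $X_0$. For small $\theta>0$, put

$$X^*=\theta X_0,\qquad G=X-\theta\overline D,\qquad E=X-X^*,\qquad F=G-E .$$

Define a self-adjoint map on matrices by

$$\mathcal H(Y)=Y+\frac{\langle E,Y\rangle F+\langle F,Y\rangle E}{\|E\|_F^2}-\frac{\langle E,F\rangle\langle E,Y\rangle}{\|E\|_F^4}\,E .$$

Then $\mathcal H(E)=G$. The operator norm of $\mathcal H-\mathrm{Id}$ is at most $3\|F\|_F/\|E\|_F$, which tends to zero with $\theta$. For small $\theta$, let $\mathcal A$ be $\mathcal H^{1/2}$ followed by vectorization. It satisfies the required isometry bounds, and $\frac12\nabla f(X)=\mathcal H(X-X^*)=G$.

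For $\mu_i=1/(1+\theta t_i)$ we have

$$X-\mu_iG=\mu_i\theta\,M_i .$$

If $\theta$ is small enough, all $2N$ step sizes $\mu_i$ lie in $[\frac1{1+\delta},\frac1{1-\delta}]$.

**Conclusion.** Let $\mathcal S$ be $\epsilon$-sufficient on this interval. Its span is closed under scaling, so it contains an $\epsilon$-approximate projection $Y_i$ of each $M_i$. Then $\Delta_i\le2Nk\epsilon$ and $\Delta\le4N^2k\epsilon$. Lemmas 1, 5 and 6 give

$$\operatorname{rank}(\operatorname{span}\mathcal S)\ge2Nk-9600\,N^5k\,\epsilon/\omega .$$

Substituting the value of $\omega$ from (8) proves (4). ∎

## References

1. A. Kyrillidis and V. Cevher. Matrix recipes for hard thresholding methods. arXiv:1203.4481, 2012.
2. A. Kyrillidis and V. Cevher. Recipes on hard thresholding methods. *CAMSAP*, 2011.
3. J. Tanner and K. Wei. Normalized iterative hard thresholding for matrix completion. *SIAM J. Sci. Comput.* 35, 2013.
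4. K. Wei, J.-F. Cai, T. F. Chan and S. Leung. Guarantees of Riemannian optimization for low rank matrix recovery. *SIAM J. Matrix Anal. Appl.* 37, 2016.
5. D. Feldman, M. Schmidt and C. Sohler. Turning big data into tiny data. *SODA*, 2013.
6. M. B. Cohen, S. Elder, C. Musco, C. Musco and M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. *STOC*, 2015.
7. A. Bakshi, K. L. Clarkson and D. P. Woodruff. Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. arXiv:2202.05120, 2022.
8. V. Kalantzis, G. Kollias, S. Ubaru, A. N. Nikolakopoulos, L. Horesh and K. L. Clarkson. Projection techniques to update the truncated SVD of evolving matrices with applications. *ICML*, 2021.
9. D. P. Woodruff and S. Zhou. Consistent low-rank approximation. arXiv:2603.02148, 2026.
10. Y. Maday, A. T. Patera and G. Turinici. A priori convergence theory for reduced-basis approximations of single-parameter elliptic partial differential equations. *J. Sci. Comput.* 17, 2002.
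11. B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38, 2017.
12. D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.
13. T. Ganelius. Rational approximation to $x^\alpha$ on $[0,1]$. *Anal. Math.* 5, 1979.
14. H. Stahl. Best uniform rational approximation of $x^\alpha$ on $[0,1]$. *Acta Math.* 190, 2003.
15. L. N. Trefethen, Y. Nakatsukasa and J. A. C. Weideman. Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. *Numer. Math.* 147, 2021.
16. L. Lovász. Singular spaces of matrices and their application in combinatorics. *Bol. Soc. Brasil. Mat.* 20, 1989.
17. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
18. S. Schechter. On the inversion of certain matrices. *Math. Tables Aids Comput.* 13, 1959.
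19. E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57, 2011.
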